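# Testing for LLM response differences: the optimal budget for a composite null of query perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharyya, Priebe and Helm (2025) test whether a new query makes a generative model respond as it does to some harmless rewording of a base query. They prove asymptotic validity and consistency when responses are binary and the null parameters are uniform on an interval. We give a test that is valid at every budget, allows non-binary responses, and replaces uniformity by a lower bound on the mass of small balls. Under two regularity conditions, its budget is optimal up to a constant factor at each individual alternative, jointly in both error probabilities. The optimal budget is explicit and contains an entropy factor. In the binary uniform model, a budget of $\nu$ responses detects departures of the optimal order $\nu^{-1/2}$, whereas the original design cannot do better than $\nu^{-1/3}$.

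## 1 Introduction

Rewording a query usually moves the response distribution of a language model, even when the meaning stays the same. Acharyya, Priebe and Helm (2025), henceforth APH, illustrate this with yes/no questions about "RA Fisher" and "R.A. Fisher". They propose to reject only when the probability $p'$ of "yes" under a new query lies outside the range $[a,b]$ produced by acceptable rewordings.

Their test draws $m$ rewordings, collects $r$ responses to each query, and thresholds $\min_j|\hat p_j-\hat p'|$. Assuming $p_j\sim\mathrm{Unif}[a,b]$, their Theorems 2–4 bound its size, power and average power. Balancing these bounds at budget $\nu\approx mr$ gives an average Type-II error of order $\nu^{-1/5}$. When $a,b$ are unknown, validity is asymptotic. They leave non-uniform null laws and non-binary responses open.

Equal allocation is wasteful, since a rewording whose responses are far from those of the new query can be dismissed quickly. We determine how much can be saved. Under the conditions of Theorem 3, the smallest budget that gives size $\alpha$ and power $1-\beta$ is

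$$
\nu^*\;\asymp\;\frac{\mathbb E[S^{-2}]\,(1+\mathrm{Ent})}{\psi(\Delta)}\,\log\frac1\alpha\;+\;\frac1{\Delta^2}\log\frac1\beta . \tag{1}
$$

Here $S$ is the distance between the response distributions of the new query and a random rewording, and $\Delta$ is the lower endpoint of the law of $S$. The function $\psi(t)$ is the assumed lower bound on the mass of a ball of radius $t$ centred in the null set. The entropy $\mathrm{Ent}$ measures how many scales contribute to $\mathbb E[S^{-2}]$. One test attains (1) without knowing anything about the law of $S$, and the lower bound holds even for tests designed for the alternative at hand.

### 1.1 Problem Statement

Response distributions belong to a separable metric space $(\mathcal F,d)$ with $d\le1$. A randomly drawn rewording, or *null query*, has response distribution $F\sim\Pi$. The test query $q'$ has response distribution $F'$. The pair $(\Pi,F')$ is an *instance*, and both parts are unknown. Let $\mathcal F_0$ be the support of $\Pi$, and put

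$$
S=d(F,F'),\qquad G(t)=\Pi(S\le t),\qquad \Delta=\inf_{F\in\mathcal F_0}d(F,F').
$$

We call $S$ the *gap* of the null query. We test $H_0:\Delta=0$ against $H_A:\Delta>0$.

**Notation.** Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and balls are closed. We write $\mathrm{KL}$ and $\chi^2$ for the usual divergences, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

## 2 Preliminaries

### 2.1 Hypothesis testing under a budget

**Definition 1.** A *test with budget $\nu$* observes at most $\nu$ responses. At each step it may sample $q'$, an earlier null query, or a new independent null query. The choice may depend on past responses and on private randomness. Queries are seen only through their responses. The test is *non-adaptive* if the number of responses to each query is fixed in advance.

Some restriction on $\Pi$ is necessary. Replacing $\Pi$ by $(1-\eta)\Pi+\eta\delta_{F'}$ turns any alternative into a null instance, and changes the rejection probability by at most $\nu\eta$.

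**Definition 2.** Let $\psi:(0,\infty)\to(0,1]$ be nondecreasing, and set $\psi(0)=0$. The law $\Pi$ has *coverage $\psi$* if every ball of radius $t>0$ centred in $\mathcal F_0$ has mass at least $\psi(t)$.

This is a form of the standardness condition of support estimation (Cuevas and Fraiman, 1997). The law $\mathrm{Unif}[a,b]$ has coverage $\min\{1,t/(b-a)\}$.

**Definition 3.** A test is *$(\psi,\alpha)$-valid* if it rejects with probability at most $\alpha$ on every null instance with coverage $\psi$. The *optimal budget* $\nu^*$ of an alternative is the least budget at which some $(\psi,\alpha)$-valid test has power at least $1-\beta$ there.

### 2.2 Statistical tests for generative models

The problem above is the general formulation in Eq. (2) of APH, whose theory treats the binary uniform case. Helm and Priebe (2026) give a permutation test that accounts for rewordings when two messages are compared. Their null is equality of average preferences, rather than membership in an unknown set.

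### 2.3 Adaptive sampling from a population

Null queries play the role of arms in an infinite-armed bandit (Berry et al., 1997; Carpentier and Valko, 2015). The closest quantitative result is that of Wang et al. (2022). They estimate the largest mean in a population of Gaussian arms whose tail obeys a two-sided power law with exponent $\gamma$. Up to logarithmic factors, accuracy $\epsilon$ costs $\epsilon^{-\max\{\gamma,2\}}$ samples adaptively and $\epsilon^{-2-\gamma}$ non-adaptively. Their upper bound also involves an inverse squared gap.

The polynomial exponents in Section 5 are therefore anticipated by their work. Our contribution is the matching pair of bounds (1), which hold instance by instance, need no power law, and lose no logarithm.

We also use two known ideas. The first is to sample the arm with the smallest lower confidence bound, as in tests for a minimum mean (Kaufmann et al., 2018). The second is to reduce a fully adaptive procedure to stopping rules for one arm, as Lee and Valiant (2021) do for mixtures of coins.

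### 2.4 Gap entropy

Chen and Li (2016) introduced an entropy over gap scales for best-arm identification with finitely many arms. Chen, Li and Qiao (2017) allocated error probability to scales in proportion to their cost, and proved an entropy lower bound for finding the sign of a Gaussian mean. The gap-entropy conjecture was resolved by Aronow et al. (2026) and Yao et al. (2026).

We borrow the allocation principle, and Lemma 3 is a relative of the sign bound that applies to arbitrary bounded stopping rules. In best-arm identification the entropy is added to the logarithm of the inverse error probability. In (1) it multiplies $\log(1/\alpha)$.

## 3 Methodology

A *block of size $r$* consists of $r$ fresh responses to a null query and $r$ fresh responses to $q'$.

**Assumption 1.** There is a known $\kappa\ge1$ such that a block of any size $r$ yields an estimate $\hat S$ satisfying, for all $F,F'$ and $t>0$,
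$$\mathbb P\big[|\hat S-S|\ge t\big]\le2e^{-rt^2/\kappa}.$$

This assumption is in force throughout. For binary responses take $d=|p-p'|$ and $\hat S=|\hat p-\hat p'|$. Hoeffding's inequality gives $\kappa=1$.

**Remark 1.** Suppose $d(F,F')=\|\mathbb E_F\phi-\mathbb E_{F'}\phi\|$, where $\phi$ maps responses into a subset of a Hilbert space of diameter at most one. The norm of the error in the empirical mean difference has expectation at most $r^{-1/2}$. By McDiarmid's inequality, for $x\geq1$ this norm is at least $x/\sqrt r$ with probability at most $e^{-(x-1)^2}\le2e^{-x^2/4}$. The last expression exceeds one for $x<1$, so $\kappa=4$ works. After rescaling, this covers Euclidean distance on any finite alphabet, and the square root of the energy distance on bounded embedded responses (Sejdinovic et al., 2013).

The basic routine finds many null queries whose gaps all appear to exceed a common bound. Each block carries a confidence *radius*. The routine has two phases, each allowed blocks of total size $n$. A phase ends at the first request that would exceed its allowance, and that request is not executed.

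**Algorithm 1: Certify$(n)$.**

1. Set $\rho_j=2^{-j-3}$ and $N_j=0$ for $j\ge0$.
2. *Screening.* Draw null queries $q_1,q_2,\dots$ one at a time. For the current query $q_i$, put $r_{-1}=\infty$ and go through the levels $j=0,1,\dots$ as follows.
   - Increase $N_j$ by one. Request a block of radius $\rho_j$ and size
   $$r_j=\min\Big\{8r_{j-1},\ \Big\lceil64\kappa\,4^j\Big(4+\log^+\frac{n}{4^jN_j}\Big)\Big\rceil\Big\}.$$
   - If $\hat S>2\rho_j$, declare $q_i$ *cleared*, set $B_i=\hat S-\rho_j$, and move to the next query.
3. *Refinement.* Repeatedly select a cleared query with the smallest $B_i$. Request a block with the same radius $\rho$ as its latest block and twice the size. Set $B_i\leftarrow\max\{B_i,\hat S-\rho\}$.
4. Return the number $M$ of cleared queries and $T=\min_{i\le M}B_i$. If $M=0$, skip refinement and return $T=0$.

### 3.1 Proposed test under a budget constraint

**Algorithm 2: Test$(\nu,\psi,\alpha)$.**

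1. Run Certify$(\lfloor\nu/8\rfloor)$ twice independently, obtaining $(M_1,T_1)$ and $(M_2,T_2)$.
2. Set $\bar M=\min\{M_1,M_2\}$ and $\bar T=\min\{T_1,T_2\}$.
3. Reject if $\bar M\,\psi(\bar T)\ge2\log(2/\alpha)$.

At most $\nu$ responses are used, and the sampling does not depend on $\psi$ or $\alpha$. In the model of APH, a pilot sample supplies $\psi$.

**Algorithm 3: IntervalTest$(\nu,\alpha)$.**

1. Let $k$ be the least odd integer with $k\ge8\log(2/\alpha)$, and let $r=\lfloor\nu/(4k)\rfloor$. If $r=0$, stop without rejecting.
2. Take one block of size $r$ for each of $k$ null queries. Set $\hat w=16\,(\operatorname{median}_i\hat S_i+2/\sqrt r)$.
3. Run Algorithm 2 on fresh data with budget $\lfloor\nu/2\rfloor$, level $\alpha/2$ and $\psi(t)=\min\{1,t/\hat w\}$.

## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 The ideal test and the cost of a null query

If the gaps of $m$ null queries were observed exactly, we would have $\mathbb P[mG(\min_iS_i)\ge x]\le e^{-x}$. Algorithm 2 satisfies almost the same inequality. The price it pays per null query is the quantity $W$ defined next.

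For $\Delta>0$, let $J=\lfloor\log_2(1/\Delta)\rfloor$ and

$$
v_j=4^jG(2^{-j}),\qquad V=\sum_{j=0}^Jv_j,\qquad \mathrm{Ent}=\sum_{j=0}^J\frac{v_j}V\log\frac V{v_j},\qquad W=V(1+\mathrm{Ent}).
$$

Terms with $v_j=0$ are omitted. We have $W\ge v_0=1$, and summing a geometric series gives $\frac14\mathbb E[S^{-2}]\le V\le\frac43\mathbb E[S^{-2}]$. By Gibbs' inequality,

$$
W=\min\Big\{\sum_{j=0}^Jv_j\log\frac e{\pi_j}:\ \pi_j\ge0,\ \sum_{j=0}^J\pi_j\le1\Big\}. \tag{2}
$$

### 4.2 Control over size

**Lemma 1.** On every instance, for every integer $m\ge1$ and every $t\ge0$, Algorithm 1 satisfies
$$\mathbb P[M\ge m,\ T\ge t]\le(1-G(t)/2)^m.$$

The number of cleared queries is random. Running the routine twice lets each run supply a value of $m$ for the other.

**Theorem 1.** On every instance, at every budget, and for every $x>0$,
$$\mathbb P\big[\bar M\,G(\bar T)\ge x\big]\le2e^{-x/2}.$$
In particular, Algorithm 2 is $(\psi,\alpha)$-valid.

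### 4.3 Control over power

Let $K=64\kappa\,(5+\log(256\kappa))$.

**Lemma 2.** Suppose $\Delta>0$ and $n\ge32KW$. With probability at least $1-2e^{-n\Delta^2/(32K)}$, Algorithm 1 returns
$$M\ge\lfloor n/(32KW)\rfloor\quad\text{and}\quad T\ge\Delta/4.$$

**Theorem 2.** Let $C_\kappa=2048K$. On every alternative, if
$$\nu\ge C_\kappa\frac{W}{\psi(\Delta/4)}\log\frac2\alpha,$$
then Algorithm 2 has Type-II error at most $4e^{-\nu\Delta^2/C_\kappa}$.

For asymptotic guarantees like those of APH, the coverage need not be known.

**Corollary 1.** For $\nu\ge3$, run Algorithm 2 with $\psi_\nu(t)=e^{-1/t}/\log\nu$. This test is consistent against every alternative. If $\Pi$ has coverage $c\min\{t,1\}^\gamma$ for some unknown $c,\gamma>0$, its size is at most $\alpha$ for all sufficiently large $\nu$.

This includes every finitely supported $\Pi$ and every finite mixture of Beta laws rescaled to intervals.

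### 4.4 The optimal budget

The lower bound concerns alternatives that satisfy two further conditions.

**Assumption 2.** There is a finite $\Lambda$ with $\chi^2(F\|F')\le\Lambda\,d(F,F')^2$ for all $F\in\mathcal F_0$.

For binary responses with $0<p'<1$, this holds with $\Lambda=1/(p'(1-p'))$. On a finite alphabet with $d=\|F-F'\|_2/\sqrt2$ and $F'$ of full support, it holds with $\Lambda=2/\min_xF'(x)$.

**Assumption 3.** The law $\Pi$ has coverage $t\mapsto2\psi(4t)$.

In other words, $\Pi$ meets the coverage requirement with some room to spare.

Let $\tau$ be a bounded stopping time for the sequence of responses to one query. Write $P_F^\tau$ for the law of the stopped sequence under $F$. Put $\mathbb E_\Pi\tau=\int\mathbb E_F\tau\,d\Pi(F)$ and
$$h(\lambda)=\mathbb E_{F'}\big[1-e^{-\lambda\tau}\big].$$
The next two lemmas bound the cost of $\tau$ from below and its information from above, both in terms of $h$.

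**Lemma 3.** If $\Delta>0$ and Assumption 2 holds, then $W\,h(\Lambda\Delta^2)\le30\Lambda\,\mathbb E_\Pi\tau$.

**Lemma 4.** If $\lambda>0$ and $\chi^2(F\|F')\le\lambda$, then $H^2(P_F^\tau,P_{F'}^\tau)\le24\,h(\lambda)$.

Lemma 4 is an estimate of the Hellinger-process type (Jacod and Shiryaev, 2003). We include a direct proof.

**Theorem 3.** Let $\alpha,\beta\le1/4$, and consider any alternative satisfying Assumptions 2 and 3. For an absolute constant $c>0$,
$$\nu^*\ge\frac c\Lambda\Big(\frac W{\psi(2\Delta)}\log\frac1\alpha+\frac1{\Delta^2}\log\frac1\beta\Big).$$
For non-adaptive tests, the same bound holds with $\Delta^{-2}$ in place of $W$.

If also $\psi(2t)\le D\psi(t)$ for all $t$, then (1) holds and Algorithm 2 attains it, with constants depending only on $\kappa$, $\Lambda$ and $D$.

## 5 Examples

### 5.1 Evaluating the bounds in dimension $\gamma$

**Corollary 2.** Let $\psi(t)=c_0\min\{t,1\}^\gamma$ with $\gamma>0$, and let $\alpha=\beta\le1/4$. Suppose Assumptions 2 and 3 hold, $G(t)\le c_1t^\gamma$ for all $t$, and $0<\Delta\le1/16$. With constants depending only on $\kappa,\Lambda,c_0,c_1,\gamma$,

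$$
\nu^*\asymp\log\frac1\alpha\times
\begin{cases}
\Delta^{-2},&\gamma<2,\\
\Delta^{-2}\log(1/\Delta)\,\log\log(1/\Delta),&\gamma=2,\\
\Delta^{-\gamma},&\gamma>2.
\end{cases}
$$

Non-adaptive tests need at least a constant multiple of $\Delta^{-2-\gamma}\log(1/\alpha)$ responses.

The critical case already arises with three answers, such as yes, no and abstain, when $\Pi$ is uniform on a disc inside the probability simplex. The iterated logarithm is the entropy factor.

### 5.2 Revisiting the binary uniform model

**Theorem 4.** Let responses be binary and $\Pi=\mathrm{Unif}[a,b]$, with $0<a<b<1$ and $w=b-a$. There are absolute constants $C,C'$ such that the following hold.

1. Algorithm 3, which does not know $a$ or $b$, has size at most $\alpha$ at every budget.
2. If $\nu\Delta^2\ge C\log(4/\alpha)$, its Type-II error is at most $5e^{-\nu\Delta^2/C}$. Its power, averaged uniformly over $p'\notin[a,b]$, is at least
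$$1-\frac{C'}{1-w}\sqrt{\frac{\log(4/\alpha)}\nu}.$$
3. Suppose a test has size at most $\alpha\le1/4$ for all uniform null laws of width $w$, and power at least $3/4$ at $p'=b+\Delta<1$. Then
$$\nu\ge\frac{b(1-b)\log(1/\alpha)}{4\Delta^2}.$$
If the test takes $r$ responses to $q'$ and to each of $m$ null queries, with $m,r$ fixed, then
$$mr\ge\frac{w\,b(1-b)\log(1/\alpha)}{8\Delta^3}.$$

For fixed $a,b,\alpha$, the best average Type-II error is thus of order $\nu^{-1/2}$. The design analysed in Theorems 2–4 of APH cannot improve on $\nu^{-1/3}$, whatever statistic it uses, even when $w$ is known.

## 6 Discussion

The two errors have different costs in (1). Controlling the size requires searching the null set for a query that resembles $q'$. Once that search is affordable, further power costs only $\Delta^{-2}\log(1/\beta)$, as in a two-sample problem.

Theorem 1 is also informative when no coverage bound is credible. With confidence $1-\alpha$, the fraction of rewordings within distance $\bar T$ of the new query is below $2\log(2/\alpha)/\bar M$.

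The results have three limitations. The constants are large and unoptimised, and we make no empirical claim at particular budgets. Assumption 2 can fail for the energy distance, in which case Theorems 1 and 2 still apply but we do not claim optimality. Finally, the lower bound does not cover procedures that exploit the text of the queries.

## 7 Appendix: Proofs of results

We use the inequality $\mathrm{KL}\le\chi^2$, the joint convexity of $H^2$, and three other standard facts.

- Wald's identity gives $\mathrm{KL}(P_F^\tau\|P_{F'}^\tau)=\mathbb E_F\tau\cdot\mathrm{KL}(F\|F')$.
- The Donsker–Varadhan inequality states that $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ for bounded $g$.
- If an event has $P$-probability at least $3/4$ and $Q$-probability at most $\epsilon\le1/4$, data processing gives
$$\mathrm{KL}(P\|Q)\ge\tfrac34\log(1/\epsilon)-\log2\ge\tfrac14\log(1/\epsilon). \tag{3}$$

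### Proof of Lemma 1

Call $\ell=r\rho^2/\kappa$ the *exponent* of a block of size $r$ and radius $\rho$. Call the block *inaccurate* if $|\hat S-S|\ge\rho$. This has probability at most $2e^{-\ell}$. The screening exponents of a query satisfy

$$
\ell_j\ge\min\Big\{2\ell_{j-1},\ 4+\log^+\frac n{4^jN_j}\Big\},\qquad \ell_{-1}=\infty. \tag{4}
$$

By induction they are all at least $4$. The $u$-th refinement block of a query then has exponent at least $4\cdot2^u$.

For the analysis, generate the entire infinite sequence of refinement blocks of a query as soon as it is cleared. Screening never looks at these blocks.

Condition on everything generated for $q_1,\dots,q_{i-1}$, on the event that these queries were cleared, and on the response distribution of $q_i$. This fixes the counters $N_j$ and sizes $r_j$ that $q_i$ would use. It also fixes the last level $j^*$ that the remaining allowance can pay for.

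Every level-$j$ block has size at least $4^j$, so $\sum_{j\le j^*}4^jN_j\le n$. By (4),
$$e^{-\ell_j}\le e^{-4}\big(e^{-\ell_{j-1}}+4^jN_j/n\big).$$
Summing gives $\sum_{j\le j^*}e^{-\ell_j}\le e^{-4}/(1-e^{-4})$. The conditional probability that some block of $q_i$ is inaccurate is therefore at most
$$\frac{2e^{-4}}{1-e^{-4}}+2\sum_{u\ge1}e^{-4\cdot2^u}<\frac12.$$

Let $\mathcal A_i$ be the event that $q_i$ is cleared and that either $S_i>t$ or one of its blocks is inaccurate. Given everything generated for the earlier queries, $\mathcal A_i$ has probability at most $1-G(t)+G(t)/2$. A cleared query with no inaccurate block always has $B_i<S_i$. Hence $\{M\ge m,\ T\ge t\}\subseteq\bigcap_{i\le m}\mathcal A_i$, and the bound follows. ∎

### Proof of Lemma 2

*Step 1: misleading blocks.* Call an executed block *misleading* if $S\ge4\rho$ and $\hat S\le S/2$. Let $U$ be the total size of the misleading blocks in both phases. Put $\theta=\Delta^2/(8\kappa)$, and condition on the response distributions of all null queries.

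Consider a block of size $r$ with $S\ge4\rho$, and let $z=rS^2/(4\kappa)$. Its exponent is at least $4$, so $z\ge16$. Since $S\ge\Delta$, we also have $\theta r\le z/2$. Given the past, the block is misleading with probability at most $2e^{-z}$, so
$$\mathbb E\big[e^{\theta r\mathbf 1\{\text{misleading}\}}\mid\text{past}\big]\le1+2e^{-z}\,\theta r\,e^{z/2}\le e^{\theta r/64}.$$
The final bound is trivial for blocks with $S<4\rho$. The total size of all blocks is at most $2n$, so the resulting supermartingale gives $\mathbb Ee^{\theta U}\le e^{\theta n/32}$. Therefore
$$\mathbb P[U>n/16]\le e^{-n\Delta^2/(256\kappa)}. \tag{5}$$

*Step 2: the gaps.* Let $m=\lfloor n/(32KW)\rfloor\geq1$, and draw the gaps $S_1,\dots,S_m$ in advance. For $0\le j\le J$ put $\pi_j=v_j/(2V)+2^{j-J-2}$, so that $\sum_j\pi_j\le1$. Define
$$Y_i=\sum_{j=0}^J\mathbf 1\{S_i\le2^{-j}\}\,4^j\log(e/\pi_j).$$
The first term of $\pi_j$ gives $\mathbb EY_i\le W+V\log2\le2W$. The second gives
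$$Y_i\le4^J\sum_{u\ge0}4^{-u}\log(4e\,2^u)\le4\Delta^{-2}.$$
Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\Delta^2Y_i/4}\le e^{\Delta^2W}$. Hence
$$\mathbb P\Big[\sum_{i\le m}Y_i>\frac n{4K}\Big]\le\exp\Big(m\Delta^2W-\frac{n\Delta^2}{16K}\Big)\le e^{-n\Delta^2/(32K)}. \tag{6}$$

Because $32K\ge256\kappa$, it suffices to prove both conclusions when neither event in (5) and (6) occurs.

*Step 3: screening.* Suppose $M<m$. Then all screening requests, including the refused one, belong to $q_1,\dots,q_m$, and their sizes sum to more than $n$. Call a level-$j$ request *regular* if its query has $S\le2^{-j}$.

An irregular request has $j\ge1$ and $S>4\rho_{j-1}$. The preceding block of that query had $\hat S\le2\rho_{j-1}<S/2$, so it was misleading. Since $r_j\le8r_{j-1}$, the irregular requests have total size at most $8U\le n/2$.

There are at most $m_j=\#\{i\le m:S_i\le2^{-j}\}$ regular requests at level $j$, and none for $j>J$. The $k$-th of them has $N_j\ge k$. Its size is thus at most
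$$64\kappa\,4^j\Big(5+\log\frac{256\kappa}{\pi_j}+\log^+\frac{\pi_jn}{256\kappa\,4^jk}\Big).$$
For $y>0$ we have $\sum_{k\ge1}\log^+(y/k)\le\int_0^y\log(y/s)\,ds=y$. So the regular requests have total size at most
$$K\sum_j4^jm_j\log\frac e{\pi_j}+\sum_j\frac{\pi_jn}4\le K\sum_{i\le m}Y_i+\frac n4\le\frac n2.$$
All requests together have size at most $n$, a contradiction.

*Step 4: refinement.* Suppose $T<\Delta/4$. The values $B_i$ never decrease, so every refinement request, including the refused one, was made for a query with $B_i<\Delta/4$.

Clearing ensures $B_i>\rho$, so such a query has $\rho<\Delta/4\le S_i/4$. Its latest block satisfies $\hat S\le B_i+\rho<\Delta/2\le S_i/2$, and was therefore misleading. Each request is thus twice the size of a distinct misleading block. This gives $n<2U\le n/8$, a contradiction. ∎

### Proof of Lemma 3

The claim is trivial if $\tau\equiv0$, so assume $\tau\ge1$. For $-1\le k\le J$, put $\lambda_k=\Lambda4^{-k}$ and $h_k=h(\lambda_k)$. The $h_k$ are positive and strictly decreasing. For $0\le k\le J$ put
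$$z_k=\frac{h_k}{h_{k-1}-h_k},\qquad \pi_k=h_J\Big(\frac1{h_k}-\frac1{h_{k-1}}\Big).$$
Telescoping shows that $\sum_k\pi_k\le1$.

Fix $F\in\mathcal F_0$, and let $k=k(F)\in\{0,\dots,J\}$ be the largest integer with $d(F,F')\le2^{-k}$. Write $\lambda=\lambda_k$, so that $\chi^2(F\|F')\le\lambda$. Let $L_t$ be the likelihood ratio of $F$ to $F'$ after $t$ responses.

*Step 1: a first cost bound.* Under $F'$, the process $L_t^2e^{-\lambda t}$ is a supermartingale starting at one. By Cauchy–Schwarz,
$$\mathbb E_Fe^{-\lambda\tau}=\mathbb E_{F'}\big[L_\tau e^{-\lambda\tau/2}\cdot e^{-\lambda\tau/2}\big]\le\sqrt{1-h_k}.$$
It follows that
$$h_k/2\le\mathbb E_F[1-e^{-\lambda\tau}]\le\lambda\,\mathbb E_F\tau. \tag{7}$$

*Step 2: the logarithmic factor.* Let $g(x)=\log\big(1+z_k(e^{-x}-e^{-4x})\big)$. Then
$$\mathbb E_{F'}e^{g(\lambda\tau)}=1+z_k(h_{k-1}-h_k)=1+h_k.$$
The Donsker–Varadhan inequality and Wald's identity give $\mathbb E_Fg(\lambda\tau)\le\lambda\mathbb E_F\tau+h_k$.

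For $x\ge0$, concavity of the logarithm gives
$$g(x)+x=\log\big(e^x+z_k(1-e^{-3x})\big)\ge\log\big(1+z_k(1-e^{-x})\big)\ge(1-e^{-x})\log(1+z_k).$$
Set $x=\lambda\tau$, take expectations under $F$, and use (7) on both sides:
$$\tfrac12h_k\log(1+z_k)\le2\lambda\mathbb E_F\tau+h_k\le4\lambda\mathbb E_F\tau.$$
Using (7) once more, $h_k\log\big(e(1+z_k)\big)\le10\lambda\,\mathbb E_F\tau$.

Let $y=h_k/h_J\ge1$. Then $1/\pi_k=y(1+z_k)$, and $\log y\le y-1$ gives $\log(e/\pi_k)\le y\log\big(e(1+z_k)\big)$. Hence
$$h_J\,4^k\log(e/\pi_k)\le10\Lambda\,\mathbb E_F\tau. \tag{8}$$

*Step 3: summing over scales.* Define $\tilde\pi_j=\sum_{i=j}^J2^{j-i-1}\pi_i$ for $0\le j\le J$. Then $\sum_j\tilde\pi_j\le1$, and
$$\sum_{j=0}^k4^j\log\frac e{\tilde\pi_j}\le4^k\sum_{u\ge0}4^{-u}\Big(\log\frac e{\pi_k}+(u+1)\log2\Big)\le3\cdot4^k\log\frac e{\pi_k}.$$
Put $k=k(F)$ and integrate over $\Pi$. The left side becomes $\sum_jv_j\log(e/\tilde\pi_j)$, which is at least $W$ by (2). With (8) this gives $h_JW\le30\Lambda\,\mathbb E_\Pi\tau$. Finally, $h(\Lambda\Delta^2)\le h_J$ because $\Delta\le2^{-J}$. ∎

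### Proof of Lemma 4

All expectations are under $F'$. Since $\min\{x,1\}\le1.6(1-e^{-x})$, it suffices to prove $H^2\le15\,\mathbb E\min\{\lambda\tau,1\}$. This is trivial if $\tau\equiv0$ or $\lambda>1$, so assume $\lambda\le1$.

Let $Z_t=\sqrt{L_t}$, where $L_t$ is the likelihood ratio as above. Put $\zeta=1-\mathbb EZ_1$, and note that $\zeta\le\chi^2(F\|F')\le\lambda$. For a bounded stopping time $\sigma$,
$$\mathcal H(\sigma):=H^2(P_F^\sigma,P_{F'}^\sigma)=1-\mathbb EZ_\sigma=\tfrac12\mathbb E(Z_\sigma-1)^2=\zeta\sum_{t\ge0}\mathbb E\big[Z_t\mathbf 1\{\sigma>t\}\big].$$
In particular, $\mathcal H$ is nondecreasing in $\sigma$.

Take $u=\lceil1/(4\lambda)\rceil$ and $\sigma=\min\{\tau,u\}$. The inequality $z\le\frac54+(z-1)^2$ and the monotonicity of $\mathcal H$ give, for $0\le t\le u$,
$$\mathbb E\big[Z_t\mathbf 1\{\tau>t\}\big]\le\tfrac54\mathbb P[\tau>t]+2\mathcal H(\sigma)\mathbf 1\{t\ge1\}. \tag{9}$$
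Sum over $t<u$ and use $\lambda(u-1)\le1/4$. This yields $\mathcal H(\sigma)\le\frac54\lambda\mathbb E\sigma+\frac12\mathcal H(\sigma)$, so $\mathcal H(\sigma)\le\frac52\lambda\mathbb E\sigma$.

Next, $\mathcal H(\tau)-\mathcal H(\sigma)=\mathbb E[(Z_u-Z_\tau)\mathbf 1\{\tau>u\}]$. Dropping $Z_\tau$ and applying (9) at $t=u$,
$$\mathcal H(\tau)\le3\mathcal H(\sigma)+\tfrac54\mathbb P[\tau>u]\le\tfrac{15}2\lambda\mathbb E\sigma+\tfrac54\mathbb P[\tau>u].$$
We have $\lambda\sigma\le\frac54\min\{\lambda\tau,1\}$ and $\mathbf 1\{\tau>u\}\le4\min\{\lambda\tau,1\}$. The claim follows because $\frac{75}8+5\le15$. ∎

### Proof of Theorem 1

By symmetry, it suffices to show that $\mathbb P[\bar MG(\bar T)\ge x,\ M_1\le M_2]\le e^{-x/2}$. Condition on $M_1=m$. The event is empty if $m<x$.

Otherwise, let $t$ be the least nonnegative number with $G(t)\ge x/m$, which exists by right continuity. The event implies $M_2\ge m$ and $T_2\ge t$. The second run is independent of $M_1$, so Lemma 1 bounds the conditional probability by $(1-G(t)/2)^m\le e^{-x/2}$.

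On a null instance with coverage $\psi$, we have $F'\in\mathcal F_0$ and hence $G\ge\psi$. Taking $x=2\log(2/\alpha)$ proves validity. ∎

### Proof of Theorem 2

Put $y=2\log(2/\alpha)/\psi(\Delta/4)\ge1$. The hypothesis gives $n=\lfloor\nu/8\rfloor\ge\nu/16\ge64KWy$, so $\lfloor n/(32KW)\rfloor\ge y$.

Apply Lemma 2 to both runs. Outside an event of probability $4e^{-\nu\Delta^2/(512K)}$, we have $\bar M\ge y$ and $\bar T\ge\Delta/4$, and the test rejects. ∎

### Proof of Theorem 3

Fix a $(\psi,\alpha)$-valid test with budget $\nu$ and power at least $1-\beta$ at $(\Pi,F')$. Choose $F_*\in\mathcal F_0$ with $d(F_*,F')\le3\Delta/2$.

*Step 1: the term in $\beta$.* The instance $(\Pi,F_*)$ is null and has coverage $\psi$. It differs from $(\Pi,F')$ only in the responses to $q'$. The divergence from its transcript law to that of $(\Pi,F')$ is therefore at most $\nu\,\mathrm{KL}(F_*\|F')\le4\Lambda\Delta^2\nu$. Applying (3) to the event of not rejecting gives
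$$\nu\ge\frac{\log(1/\beta)}{16\Lambda\Delta^2}.$$

*Step 2: a nearby null law.* For $t\ge2\Delta$, the ball of radius $t$ about $F'$ contains the ball of radius $t/4$ about $F_*$. Assumption 3 gives
$$G(t)\ge2\psi(t)\qquad(t\ge2\Delta). \tag{10}$$
Let $\eta=\psi(2\Delta)$. Let $\mu$ be the restriction of $\Pi$ to $\{S\le2\Delta\}$, rescaled to have mass $\eta$. Define
$$\Pi_0=\Pi-\mu+\eta\,\delta_{F'}.$$
By (10), $\Pi_0\ge\Pi/2$, and the support of $\Pi_0$ is $\mathcal F_0\cup\{F'\}$.

Balls of radius $t$ centred in $\mathcal F_0$ have $\Pi_0$-mass at least $\psi(4t)\geq\psi(t)$. The ball of radius $t$ about $F'$ has mass at least $\eta\ge\psi(t)$ if $t\le2\Delta$, and mass $G(t)\ge\psi(t)$ otherwise. So $(\Pi_0,F')$ is a null instance with coverage $\psi$.

*Step 3: one query.* For a bounded stopping time $\tau$, let $P_\Pi^\tau=\int P_F^\tau\,d\Pi(F)$. The density of $P_\Pi^\tau$ with respect to $P_{\Pi_0}^\tau$ is at most $2$. For $0\le x\le2$,
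$$x\log x-x+1\le(x-1)^2\le6(\sqrt x-1)^2.$$
Hence $\mathrm{KL}(P_\Pi^\tau\|P_{\Pi_0}^\tau)\le12H^2(P_\Pi^\tau,P_{\Pi_0}^\tau)$. Joint convexity, Lemma 4 and the concavity of $h$ give
$$H^2(P_\Pi^\tau,P_{\Pi_0}^\tau)\le\int H^2(P_F^\tau,P_{F'}^\tau)\,d\mu(F)\le24\,\eta\,h(4\Lambda\Delta^2)\le96\,\eta\,h(\Lambda\Delta^2).$$
By Lemma 3,
$$\mathrm{KL}(P_\Pi^\tau\|P_{\Pi_0}^\tau)\le1152\,\eta\,h(\Lambda\Delta^2)\le34560\,\frac{\Lambda\eta}W\,\mathbb E_\Pi\tau. \tag{11}$$

*Step 4: all queries.* Generate in advance the private randomness, $\nu$ responses to $q'$, and a list of $\nu$ responses for each of $\nu$ independent null queries. These objects are independent. Let $\tau_i$ be the number of entries that the test reads from list $i$.

With all the other objects fixed, $\tau_i$ is a stopping time for list $i$. Indeed, its first $t$ entries determine whether the test terminates before asking for entry $t+1$.

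Let $P$ and $P_0$ be the laws of the transcript, including the private randomness, under $(\Pi,F')$ and $(\Pi_0,F')$. Let $R_{i,t}$ be the likelihood ratio of the first $t$ entries of list $i$ under $\Pi$ against $\Pi_0$. The sampling rule is the same in both instances, so $dP/dP_0=\prod_iR_{i,\tau_i}$.

Given everything except list $i$, the expectation of $\log R_{i,\tau_i}$ under the alternative is the divergence in (11) for the resulting stopping time. Since $\sum_i\tau_i\le\nu$,
$$\mathrm{KL}(P\|P_0)\le34560\,\Lambda\eta\nu/W.$$
By (3) applied to the event of rejecting, the left side is at least $\frac14\log(1/\alpha)$. Together with Step 1, this proves the lower bound.

For a non-adaptive test each $\tau_i$ is constant, so $h(\Lambda\Delta^2)\le\Lambda\Delta^2\tau_i$. The first inequality of (11) then gives $\mathrm{KL}(P\|P_0)\le1152\,\Lambda\eta\Delta^2\nu$, which proves the non-adaptive bound.

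*Step 5: matching.* The doubling condition gives $\psi(2\Delta)\le D\psi(\Delta)$ and $\psi(\Delta/4)\ge D^{-2}\psi(\Delta)$. Theorems 1 and 2 now supply the matching upper bound, and (1) follows from $V\asymp\mathbb E[S^{-2}]$. ∎

### Proof of Theorem 4

*Part 1.* For each pilot query, $\mathbb P[S<w/16]\le1/8$ and $\mathbb P[\hat S\le S-2/\sqrt r]\le2e^{-4}<1/8$. So $\hat S+2/\sqrt r<w/16$ has probability at most $1/4$. The event $\hat w<w$ requires this for at least half of the pilot queries. By Hoeffding's inequality it has probability at most $e^{-k/8}\le\alpha/2$.

If $\hat w\ge w$, then $\Pi$ has coverage $\min\{1,t/\hat w\}$. Theorem 1 then bounds the conditional size by $\alpha/2$.

*Part 2.* Under the alternative, $S$ is uniform on $[\Delta,\Delta+w]$, so $G(t)\le t/(w+\Delta)$. Taking $\pi_j=2^{j-J-1}$ in (2) gives
$$W\le\frac{2^J}{w+\Delta}\sum_{u\ge0}2^{-u}\big(1+(u+1)\log2\big)\le\frac5{\Delta(w+\Delta)}.$$

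For $C$ large enough, the hypothesis implies $kr\ge\nu/8$ and $r\Delta^2\ge5$. Each pilot estimate is at least $w+2\Delta$ with probability at most $2e^{-r\Delta^2}$. The median is therefore at least $w+2\Delta$ with probability at most
$$2^k\big(2e^{-r\Delta^2}\big)^{k/2}\le e^{-kr\Delta^2/4}\le e^{-\nu\Delta^2/32}.$$
Otherwise $\hat w\le16(w+3\Delta)\le48(w+\Delta)$, so $W/\psi(\Delta/4)\le960\,\Delta^{-2}$. Theorem 2, applied conditionally on the pilot with budget $\lfloor\nu/2\rfloor$ and level $\alpha/2$, gives the Type-II bound.

Integrating over both sides of $[a,b]$, the average Type-II error is at most
$$\frac2{1-w}\Big(\sqrt{C\log(4/\alpha)/\nu}+\int_0^\infty5e^{-\nu x^2/C}\,dx\Big),$$
which has the stated form.

*Part 3.* Compare $p'=b+\Delta$ with the null value $p'=b$. If the test takes at most $s$ responses to $q'$, then (3) and $\mathrm{KL}\le\chi^2$ give
$$\frac{s\,\Delta^2}{b(1-b)}\ge\frac14\log\frac1\alpha.$$
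Taking $s=\nu$ proves the first claim. For the fixed design we may take $s=r$.

Next compare $\mathrm{Unif}[a,b]$ with $\mathrm{Unif}[a+\Delta,b+\Delta]$, under which $p'=b+\Delta$ is null. These laws are within total variation distance $\Delta/w$. With $m$ null queries, $\frac12\le\frac34-\alpha\le m\Delta/w$. Multiplying the bounds on $m$ and $r$ proves the second claim. ∎

### Proof of Corollary 1

The ratio $e^{-1/t}/\min\{t,1\}^\gamma$ is bounded on $(0,\infty)$. So for large $\nu$ we have $\psi_\nu(t)\le c\min\{t,1\}^\gamma$ for all $t$, and Theorem 1 applies.

At a fixed alternative, the budget condition of Theorem 2 asks that $\nu$ exceed a constant multiple of $\log\nu$. This holds for large $\nu$, so the Type-II error tends to zero. ∎

### Proof of Corollary 2

We have $v_j\le c_12^{(2-\gamma)j}$ for $j\le J$. By (10), $v_j\ge2c_02^{(2-\gamma)j}$ for $j\le J-1$.

If $\gamma<2$, use $W\ge v_{J-1}$ and take $\pi_j=2^{j-J-1}$ in (2). This gives $W\asymp\Delta^{\gamma-2}$.

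If $\gamma>2$, use $W\ge1$ and take $\pi_j=2^{-j-1}$. This gives $W\asymp1$.

If $\gamma=2$, uniform weights give $W\le c_1(J+1)\log(e(J+1))$. For any admissible weights, Jensen's inequality gives $\sum_{j<J}\log(e/\pi_j)\ge J\log(eJ)$. Hence $W\ge2c_0J\log(eJ)$.

Substituting these estimates into Theorem 3 proves all the claims. ∎
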